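\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\title{Energy and Flow Time in Broadcast Scheduling:\\ A Short Proof Without Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online preemptive broadcast scheduling with speed scaling. Pages have arbitrary known sizes, a request must hear its page in order, and power is an arbitrary convex function of speed that vanishes at speed zero. Moseley proved that, for $0<\eps\le 1$, there is an algorithm with $1+\eps$ resource augmentation that is $O(1/\eps^3)$-competitive for total flow time plus energy. His proof analyzes a fractional algorithm with a potential function and then rounds the fractional schedule online. We give a short, self-contained proof of the same theorem that needs neither step. Our algorithm batches the requests for a page once they have accumulated enough waiting time, and sends one copy of the page per batch. The analysis bounds this waiting time once from below and once from above.
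\end{abstract}

\section{Introduction}

A wireless transmitter can save energy by sending slowly. It can also save energy by letting requests for the same data pile up and answering them together. Both choices make clients wait, and broadcast scheduling with speed scaling models the resulting tradeoff. A server holds pages of various sizes, and requests for them arrive online. One transmission of a page serves every request that hears it from beginning to end. Sending at speed $s$ takes power $P(s)$. The objective is $G=F+E$, where $F$ is the total flow time of the requests and $E$ is the energy used.

Even at a fixed speed, no deterministic online algorithm has a constant competitive ratio~\cite{KPV}. One therefore allows \emph{$1+\eps$ resource augmentation}~\cite{KP,GKP}: for power $P(s)$ the algorithm obtains speed $(1+\eps)s$, while the optimal schedule obtains speed $s$.

\medskip
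\noindent{\bf Results:} We give a new proof of the main theorem of Moseley~\cite[Theorem 1.1]{Moseley}. The model is that of his paper and is recalled in Section~\ref{sec:prelim}. Page sizes are arbitrary and known to the server, transmissions may be preempted at any time, and $P(0)=0$.

\begin{theorem}\label{thm:main}
For every $0<\eps\le1$ and every convex power function, there is a deterministic online algorithm with $1+\eps$ resource augmentation that is $O(1/\eps^3)$-competitive for total flow time plus energy in broadcast scheduling. The hidden constant is absolute.
\end{theorem}

The algorithm has three rules. Its analysis consists of four short lemmas and uses no outside result. The algorithm does use the page sizes, so we do not reprove the second theorem of~\cite{Moseley}, which concerns non-clairvoyant scheduling of ordinary jobs.

\medskip
\noindent{\bf Relation to Previous work:} The only earlier proof of Theorem~\ref{thm:main} that we know is Moseley's, which extends the fixed-speed proof of Bansal, Krishnaswamy and Nagarajan~\cite{BKN}. Both have two stages. The first treats the \emph{fractional} problem, in which the order of the data is ignored. It uses a potential function that combines the algorithm's future work with the adversary's past work. The second stage is another online algorithm, which simulates the first and restores the order using a priority queue of partial transmissions. It needs its own busy-interval analysis and, in~\cite{Moseley}, a scheme for replaying the simulated speeds.

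Our algorithm sends whole copies of pages in order from the outset, so there is no fractional schedule to simulate or round. There is also no potential function. What replaces both is a batching rule. It counts a request's waiting time only while that request is among the latest arrivals, and it compares the total for a page with the current cost of sending that page. The same threshold then pays for the algorithm's transmissions and limits what the adversary can gain by serving many requests at once.

\medskip
\noindent{\bf Previous work on Flow-time in Broadcast Scheduling:} Algorithms that are $O(1)$-competitive at speed $1+\eps$ were found by Im and Moseley~\cite{IM} for unit pages and in~\cite{BKN} for arbitrary pages. Several of our ingredients come from this line of work. Attending to a fixed fraction of the latest arrivals is the idea of the algorithm LAPS of Edmonds and Pruhs~\cite{LAPS}, on which~\cite{BKN,Moseley} are built. The algorithm of~\cite{IM} already combines accumulated waiting with a preference for late arrivals. The analyses of Longest Wait First~\cite{LWF,CIM} separate the waiting that can be charged directly to the optimum from the rest, as we do in Lemma~\ref{lem:upper}. Outside broadcast scheduling, closing a batch when its waiting time reaches a service cost is the TCP acknowledgment rule of Dooly, Goldman and Scott~\cite{DGS}.

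\medskip
\noindent{\bf Previous work on Speed-Scaling:} The objective of flow time plus energy is due to Albers and Fujiwara~\cite{AF}, and arbitrary power functions to Bansal, Chan and Pruhs~\cite{BCP}. When it transmits, our algorithm follows the usual rule of setting the power to the number of outstanding requests. The ratio of power to speed, which we call the price, appears in the potential functions of~\cite{GKP,Moseley}. Proposition~\ref{prop:Q} restates the convexity estimate used in~\cite{Moseley}.

Our comparison with the optimum follows the pattern of dual fitting~\cite{AGK}, although no linear program is needed. Im, Kulkarni, Munagala and Pruhs~\cite{IKMP} used that method for non-clairvoyant scheduling with arbitrary power functions. J\"ager, Lindermayr and Zondervan~\cite{JLZ} recently formulated such arguments in terms of prices that never rise during a job's life. Lemmas~\ref{lem:price} and~\ref{lem:upper} are counterparts of their monotonicity condition and their bound on the scheduler's income. Their model is one of processing rates, which captures broadcasting in its fractional form.

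\section{Preliminaries}\label{sec:prelim}

Page $p$ has size $\sigma_p>0$. There are finitely many requests, and request $j$ becomes known at its arrival time $a_j$. At each moment the server chooses a speed and a part of a page to send. As in~\cite{Moseley}, it may preempt at any time. Request $j$ is satisfied at the first time $f_j$ by which it has received all of its page, in order, since $a_j$. Other data may be sent in between. The total flow time is $F=\sum_j(f_j-a_j)$, and the energy $E$ is the integral of the power.

The power function $P$ is nonnegative, continuous and convex, with $P(0)=0$. Either it is defined on $[0,\infty)$ and unbounded, or it is defined on $[0,s_{\max}]$ for some maximum speed $s_{\max}>0$. This includes all power functions admitted in~\cite[Section 2]{Moseley}. Let
\[
Q(y)=\max\{s: P(s)\le y\}
\]
be the highest speed available for power $y$. The function $Q$ is nondecreasing, and it is positive for $y>0$. We need one further fact about it.

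\begin{proposition}\label{prop:Q}
For all $x>0$ and $y\ge0$ we have $\dfrac{x}{Q(x)}\,Q(y)\le\max\{x,y\}$.
\end{proposition}
\begin{proof}
If $y\le x$, then $Q(y)\le Q(x)$. If $y>x$, then convexity and $P(0)=0$ give $P(\frac xy Q(y))\le\frac xy P(Q(y))\le x$, so $\frac xyQ(y)\le Q(x)$.
\end{proof}

\subsection{The Algorithm}

Let $\delta=\eps/8$. The algorithm groups requests for the same page into \emph{batches}, and it sends a separate copy of the page for each batch. A request is \emph{open} from its arrival until it joins a batch. It is \emph{alive} from its arrival until the copy for its batch has been sent completely, even if other copies happen to satisfy it earlier.

Let $U_p(t)$ be the set of open requests for page $p$ at time $t$, and let $N(t)$ be the total number of alive requests. Order the requests by arrival, breaking ties in a fixed way. The last $\lceil\delta N(t)\rceil$ alive requests are \emph{recent} at time $t$. The \emph{price} at time $t$ is
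\[
\lambda(t)=\frac{N(t)}{Q(N(t))},
\]
with $\lambda(t)=0$ if $N(t)=0$. This is the flow time incurred per unit of data when $N(t)$ requests wait and the speed is $Q(N(t))$. The rules are as follows.

\begin{enumerate}
\item {\bf Waiting.} Each request $j$ has a clock $w_j(t)$, initially $0$. The clock runs at unit rate while $j$ is both open and recent, and is stopped otherwise.
\item {\bf Batching.} As soon as page $p$ has open requests and their clocks sum to at least $\delta^2\sigma_p\lambda(t)$, all open requests for $p$ form a new batch. The batch is given a fresh, unsent copy of $p$.
\item {\bf Broadcasting.} If some recent request belongs to a batch, take the last such request. Send the copy for its batch, continuing where that copy left off, at speed $(1+\eps)Q(N(t))$. If there is no such request, stay idle.
\end{enumerate}

At any instant we first process arrivals and finished copies, and then apply Rule~2, which changes neither the price nor the recent requests. Quantities at time $t$ refer to the resulting state. Thus
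\begin{equation}\label{eq:inv}
\sum_{j\in U_p(t)}w_j(t)\le\delta^2\sigma_p\lambda(t)\qquad\text{for all $p$ and $t$.}
\end{equation}

The algorithm is well defined and terminates. With $m$ requests there are at most $3m$ events, namely arrivals, batch formations and finished copies. Between events the price, the set of running clocks and the action of the server are constant. If $N(t)>0$, then either a copy advances at a fixed positive speed or a clock runs toward a fixed threshold, so another event occurs.

\section{Analysis}

Let $w_j$ be the final value of the clock of request $j$, and define the finite quantities
\[
A=\int_0^\infty N(t)\dt,\qquad W=\sum_j w_j .
\]
The copy for a batch is sent in order, after all members of the batch have arrived. Hence every request is satisfied by the time it ceases to be alive, and $F\le A$. The power at time $t$ is at most $N(t)$, so also $E\le A$. It therefore suffices to bound $A$.

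We first bound $A$ in terms of $W$, and then bound $W$ in terms of $A$ and the optimal cost. Both steps use the fact that a recent request has never seen a price much below the current one.

\begin{lemma}\label{lem:price}
If $j$ is recent at time $t$ and $a_j\le\tau\le t$, then $\lambda(t)\le\lambda(\tau)/(1-\delta)$.
\end{lemma}
\begin{proof}
Fewer than $\delta N(t)$ of the requests alive at time $t$ come after $j$. The others had arrived by time $a_j$, so they were alive at time $\tau$. Hence $N(\tau)\ge(1-\delta)N(t)>0$. Proposition~\ref{prop:Q} now gives
\[
\lambda(t)\,Q(N(\tau))\le\max\{N(t),N(\tau)\}\le \frac{N(\tau)}{1-\delta}.\qedhere
\]
\end{proof}

\subsection{Charging the Algorithm to the Clocks}

\begin{lemma}\label{lem:lower}
$A\le\dfrac{(1-\delta)^2}{\delta^2}\,W$.
\end{lemma}
\begin{proof}
When the server is idle, all recent requests are open, so at least $\delta N(t)$ clocks are running. Idle times therefore contribute at most $W/\delta$ to $A$.

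Consider a batch $B$ for page $p$, formed at time $\tau$, and let $T$ be the set of times at which its copy is sent. Then $(1+\eps)\int_TQ(N(t))\dt=\sigma_p$. At each $t\in T$ some member of $B$ is recent, and this member arrived by time $\tau\le t$. By Lemma~\ref{lem:price} and then Rule~2,
\[
\int_TN(t)\dt=\int_T\lambda(t)\,Q(N(t))\dt
\le\frac{\lambda(\tau)\,\sigma_p}{(1-\delta)(1+\eps)}
\le\frac{1-3\delta}{\delta^2}\sum_{j\in B}w_j .
\]
The last step also uses $(1+\eps)(1-\delta)(1-3\delta)\ge(1+\eps)(1-\eps/2)\ge1$. Summing over the disjoint batches and adding the idle times gives $A\le(1-2\delta)W/\delta^2\le(1-\delta)^2W/\delta^2$.
\end{proof}

\subsection{Charging the Clocks to the Optimum}

The key observation is that~\eqref{eq:inv} remains almost true when the current clock values are replaced by the final ones.

\begin{lemma}\label{lem:final}
For every page $p$ and time $\tau$, we have $\displaystyle\sum_{j\in U_p(\tau)}w_j\le\frac{\delta^2}{1-\delta}\,\sigma_p\lambda(\tau)$.
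\end{lemma}
\begin{proof}
Let $U=U_p(\tau)$ and $h(t)=\sum_{j\in U}w_j(t)$. By~\eqref{eq:inv}, $h(\tau)$ is within the claimed bound. Suppose that the clock of some $j\in U$ is running at a time $t\ge\tau$. Then $j$ is still open. Since Rule~2 batches all open requests for $p$ together, $U\subseteq U_p(t)$. Moreover $j$ is recent at time $t$, so~\eqref{eq:inv} and Lemma~\ref{lem:price} give
\[
h(t)\le\delta^2\sigma_p\lambda(t)\le\frac{\delta^2}{1-\delta}\,\sigma_p\lambda(\tau).
\]
As $h$ is continuous and grows only at such times, it never exceeds the bound.
\end{proof}

Fix any schedule without augmentation that has finite flow time $F^*$ and finite energy $E^*$. Suppose it satisfies request $j$ at time $f_j^*$, and that at time $t$ it uses power $P^*(t)$ and sends page $p$ at rate $y_p(t)$. Then $\sum_py_p(t)\le Q(P^*(t))$.

\begin{lemma}\label{lem:upper}
$W\le F^*+\dfrac{\delta^2}{1-\delta}\,(A+E^*)$.
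\end{lemma}
\begin{proof}
Every request $j$, say for page $p$, satisfies
\[
w_j\le(f_j^*-a_j)+\frac{w_j}{\sigma_p}\int_{\{t\,:\,j\in U_p(t)\}}y_p(t)\dt .
\]
Indeed, if $j$ joins a batch by time $f_j^*$, then its clock runs for at most $f_j^*-a_j$ time. Otherwise $j$ is open throughout $[a_j,f_j^*]$. The fixed schedule sends all of page $p$ in that interval, so the integral is at least $\sigma_p$.

Summing over $j$ and applying Lemma~\ref{lem:final}, we get
\[
W\le F^*+\int_0^\infty\sum_p\frac{y_p(t)}{\sigma_p}\sum_{j\in U_p(t)}w_j\dt
\le F^*+\frac{\delta^2}{1-\delta}\int_0^\infty\lambda(t)\,Q(P^*(t))\dt .
\]
By Proposition~\ref{prop:Q}, the last integrand is at most $N(t)+P^*(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
\[
A\le\frac{F^*}{\delta^2}+(1-\delta)(A+E^*).
\]
Since $A$ is finite, it follows that $A\le F^*/\delta^3+E^*/\delta$. With $\delta=\eps/8$ we conclude that
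\[
F+E\le2A\le\frac{1024}{\eps^3}\,F^*+\frac{16}{\eps}\,E^*\le\frac{1024}{\eps^3}\,(F^*+E^*).\qedhere
\]
\end{proof}

\section{Conclusion}

We have proved Moseley's theorem by constructing the in-order schedule directly. Lemma~\ref{lem:upper} never uses the order in which the adversary sends its data, so the guarantee also holds against the fractional optimum. Taking $P=0$ on $[0,1]$ gives $Q=1$ and $\lambda(t)=N(t)$. The same argument then proves the $(1+\eps)$-speed $O(1/\eps^3)$ bound of~\cite{BKN} for flow time alone, in the continuous-time preemptive model.

The threshold in Rule~2 contains $\delta^2$ rather than $\delta$ so that idle times contribute only about a $\delta$ fraction of the bound in Lemma~\ref{lem:lower}. We leave open whether putting those times to use gives a ratio of $O(1/\eps^2)$ by an equally short argument.

\end{document}
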